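# SHARP LIMITS ON LOCAL NORM CONVERGENCE OF THE EM ALGORITHM IN EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

*Abstract.* Hero and Fessler showed that, near a strictly positive limit, the logarithms of the EM iterates of emission tomography converge monotonically in a weighted Euclidean norm. We determine how far this norm can be changed, for unpenalized problems of full rank and initial points close to a positive limit. Among problems with root convergence factor at most $\alpha$, the largest factor by which $k$ iterations can multiply an infinitesimal error in the weighted $\ell_q$ norm lies between $(\kappa_q\alpha)^k$ and $6(\kappa_q\alpha)^k$. The constant $\kappa_q$ is explicit, with $\kappa_2=1$, $\kappa_4=9/8$ and $\kappa_1=\kappa_\infty=2$. Thus $\alpha=1/\kappa_q$ separates uniform geometric decay from exponential transient growth. Above this threshold we find the exact power of the number of pixels by which a small error can grow when the expected pixel counts are nearly equal. Finally, up to scale and on count-preserving perturbations, the Hero–Fessler norm is the only norm that is locally monotone for every scanner with given expected pixel counts.

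*Key words and phrases:* Convergence rates, graph Laplacian, lower bounds, monotone convergence, numerical range, tomographic imaging.

## 1. Introduction

The EM algorithm of Shepp and Vardi (1982) and Lange and Carson (1984) is a standard method for computing the maximum likelihood (ML) image in emission computed tomography (ECT). Each iteration raises the likelihood and lowers the Kullback–Leibler divergence from the ML image (Csiszár and Tusnády (1984), Vardi, Shepp and Kaufman (1985)). The likelihood deficit after $k$ iterations is $O(1/k)$ (Zhao (2021)). At a regular limit the root convergence factor $\alpha$ is the largest fraction of missing information (Dempster, Laird and Rubin (1977); see also Douc and Le Corff (2023)). Hero and Fessler (1995) asked for norms in which the error itself decreases at every step. Their calculation shows that, near a positive limit, each iteration multiplies a weighted Euclidean norm of the logarithmic error by at most $\alpha+o(1)$.

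Two questions follow from their result. Could some other norm have been used? And what becomes of the error in the corresponding weighted $\ell_q$ norms? To first order, $\ell_1$ measures the fraction of misplaced counts and $\ell_\infty$ the largest relative error in a pixel. One can always build a norm with contraction factor close to $\alpha$ (for EM see, e.g., Mallik (2026)), but its distance from $\ell_q$ depends on the problem. Two bounds free of this dependence can be read off from known results. Riesz–Thorin interpolation gives the factor $2^{|1-2/q|}\alpha$ per linearized iteration. The inequality of Shargorodsky and Sharia (2020) for conditional centering gives the constant $C_q$ of Franchetti (1990). For $q=4$ these are about $1.414\alpha$ and $1.212$. We show that over many iterations the true worst-case factor is $1.125\alpha$ for $q=4$, and $\kappa_q\alpha$ in general, where

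$$\kappa_q=\sup_{s>0}\kappa_q(s),\qquad \kappa_q(s)=\frac{\cosh s+\cosh\beta s}{\cosh s+1},\qquad \beta=|1-2/q|. \tag{1}$$

The constant (1) is due to Liskevich and Semenov (1996). It appears in their upper bound on the real part of the $L^q$ form of a symmetric Markov generator. The imaginary part was treated by Liskevich and Perel'muter (1995). We use the same reduction to pairs of points, but need a new inequality. It confines the whole numerical range to a disc, and this controls powers of the generator with an absolute constant.

Two examples show that little more can be proved. The first is a two-tap blur. It attains the factor $\kappa_q\alpha$ (Theorem 2) and gives the exact exponent of growth in the number of pixels (Theorem 3). It exploits the known dependence of $\ell_q$ spectra on $q$ for graphs of exponential growth (see Bauer, Hua and Keller (2013)), through truncated eigenvectors of the kind used for Toeplitz matrices (Trefethen and Embree (2005)). The second is an almost uninformative scanner, which singles out the Hero–Fessler norm among all norms (Theorem 4).

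## 2. A Bound for All Scanners

A *problem* consists of an $m\times p$ matrix $P_{d|b}\ge0$ of full column rank with no zero row, $p\ge2$, and data $Y_d>0$ whose ML estimate $\theta^*$ is strictly positive. The data need not be integers. Write $P_b=\sum_dP_{d|b}$ and $\mu_d(\theta)=\sum_bP_{d|b}\theta_b$. The EM recursion is

$$\theta_b^{i+1}=\frac{\theta_b^i}{P_b}\sum_d\frac{Y_dP_{d|b}}{\mu_d(\theta^i)},\qquad i=0,1,\ldots. \tag{2}$$

With $Y_+=\sum_dY_d$, put

$$w_b=\frac{P_b\theta_b^*}{Y_+},\qquad y_d=\frac{Y_d}{Y_+},\qquad \pi_{bd}=y_d\,\frac{P_{d|b}\theta_b^*}{\mu_d(\theta^*)}.$$

Since $\theta^*$ is a fixed point of (2), $\pi$ is a probability distribution with marginals $w$ and $y$. Conversely, every such $\pi$ of rank $p$ with positive marginals comes from a problem. Indeed, choose $P_b$ and $\theta_b^*$ with $P_b\theta_b^*\propto w_b$, and set $P_{d|b}=P_b\pi_{bd}/w_b$ and $Y=\mu(\theta^*)$. We call $w$ the *weights*, and say that a problem is *balanced* if $\max_b w_b\le2\min_b w_b$.

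Define

$$\|f\|_q=\Big(\sum_bw_b|f_b|^q\Big)^{1/q},\qquad \|f\|_\infty=\max_b|f_b|,\qquad \langle f,g\rangle=\sum_bw_bf_b\bar g_b .$$

Induced matrix norms are written $|||\cdot|||$. Up to a constant factor, $\|\cdot\|_2$ is the norm (26) of Hero and Fessler (1995).

In terms of the error $x^i=\ln\theta^i-\ln\theta^*$, recursion (2) reads

$$x_b^{i+1}=x_b^i+\ln\sum_d\frac{\pi_{bd}}{w_b}\Big(\sum_c\frac{\pi_{cd}}{y_d}e^{x^i_c}\Big)^{-1}.$$

Its derivative at zero is

$$J=I-K,\qquad K_{bc}=\sum_d\frac{\pi_{bd}\pi_{cd}}{w_by_d}. \tag{3}$$

The matrix $K$ is stochastic, and it is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle$. Hence $J$ has eigenvalues in $[0,1)$, and the root convergence factor is $\rho(J)=|||J|||_2$. The range of $J$ lies in the hyperplane of count-preserving perturbations,

$$\mathcal H=\{f:\langle f,1\rangle=0\}.$$

For fixed $k$ we have $x^k=J^kx^0+O(\|x^0\|^2)$. So in any norm

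$$\limsup_{x^0\to0}\frac{\|x^k\|}{\|x^0\|}=|||J^k|||. \tag{4}$$

**Definition 1.** A norm is *monotone with factor* $\lambda<1$ for a problem if there are $\delta>0$ and $M\ge0$ such that $\|x^0\|<\delta$ implies $\|x^{i+1}\|\le\lambda\|x^i\|$ for all $i\ge M$. It is *monotone* if this holds for some $\lambda<1$.

For $M=0$ the ball of radius $\delta$ is a region of monotone convergence in the sense of Hero and Fessler. Allowing $M>0$ strengthens our negative results. If $|||J|||<\lambda<1$, the norm is monotone with factor $\lambda$ and $M=0$. In the other direction, take $x^0=\epsilon g$ and let $\epsilon\to0$. This shows that

$$\text{if } J\mathcal H=\mathcal H \text{ and the norm is monotone with factor }\lambda,\text{ then } \|Jf\|\le\lambda\|f\|\ \text{ for all } f\in\mathcal H. \tag{5}$$

We also need some properties of (1). As a function of $\beta\in[0,1]$, $\kappa_q$ is convex and lower semicontinuous. It equals $1$ only at $\beta=0$, and equals $2$ at $\beta=1$. It is therefore continuous and strictly increasing. For $0<\beta<1$ the supremum is attained, since $\kappa_q(s)\to1$ as $s\to0$ and as $s\to\infty$. For $q=4$ we have $\kappa_4(s)=1+(u-1)/(2u^2)$ with $u=\cosh(s/2)$, so $\kappa_4=9/8$.

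**Theorem 1.** *Let $1\le q\le\infty$ and $0<\alpha<1$. For every problem with $\rho(J)\le\alpha$:*

1. *$|||J^k|||_q\le6(\kappa_q\alpha)^k$ for all $k\ge0$;*
2. *if $\kappa_q\alpha<1$, there is a norm satisfying $\|f\|_q\le\|f\|\le6\|f\|_q$ that is monotone, with $M=0$, with every factor $\lambda\in(\kappa_q\alpha,1)$.*

The bound does not involve the scanner, the image or the number of pixels. The cases $q=1,2,\infty$ are elementary. The others rest on the following inequality between two complex numbers. For $1<q<\infty$ write $z^\#=|z|^{q-2}\bar z$ and $\tilde z=|z|^{q/2-1}z$, both taken to be zero at $z=0$. Let

$$\mathcal D=\{\zeta\in\mathbb C:|\zeta-\tfrac16|\le\kappa_q-\tfrac16\}.$$

This disc contains $0$ and $1$.

**Lemma 1.** *For $1<q<\infty$ and $z_1,z_2\in\mathbb C$ there is a $\zeta\in\mathcal D$ such that*
$$(z_1-z_2)(z_1^\#-z_2^\#)=\zeta\,|\tilde z_1-\tilde z_2|^2.$$

**Proof of Lemma 1.** If $z_1z_2=0$ or $|z_1|=|z_2|$, take $\zeta=1$. Otherwise, by symmetry, scaling and rotation, we may assume that $z_1=e^{s/q+\mathrm i\phi}$ and $z_2=e^{-s/q}$ with $s>0$. Then

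$$\zeta=\frac{\cosh s-\cosh\big((1-2/q)s-\mathrm i\phi\big)}{\cosh s-\cos\phi}.$$

Put $\xi=\zeta-1$, $\nu=\kappa_q-1$ and $\psi(u)=u^2+5u/3$. The assertion is that

$$\Lambda:=|\xi|^2+\tfrac53\operatorname{Re}\xi\le\psi(\nu).$$

Let $t=\cosh s$, $h=\cosh\beta s-1$ and $v=1/(t-\cos\phi)$, so that $v\ge1/(t+1)$. Then $\operatorname{Re}\xi=-hv\cos\phi$ and $|\xi|^2=hv^2(h+2\sin^2\phi)$. Substituting $v\cos\phi=tv-1$ gives

$$\Lambda=h\Big\{-(2t^2-2-h)v^2+\tfrac73tv-\tfrac13\Big\}. \tag{6}$$

A comparison of power series shows that $h=\eta(t-1)$ with $0\le\eta\le\beta^2\le1$. Write $\tau(t)=(t-1)/(t+1)$. The quadratic in braces is concave in $v$. At $v=1/(t+1)$, expression (6) equals $\psi(\eta\tau(t))$. The vertex of the quadratic lies at or to the left of this point exactly when

$$5t-12-6\eta\tau(t)\ge0. \tag{7}$$

For fixed $\eta$, the left side of (7) is increasing on $t\ge1$, negative at $t=1$, and nonnegative at $t=3$. Let $t_\eta\le3$ be its zero.

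If $t\ge t_\eta$, then $\Lambda\le\psi(h/(t+1))$. This is at most $\psi(\nu)$ by (1).

If $t<t_\eta$, maximizing (6) over all real $v$ gives

$$\Lambda\le G(t):=\eta\Big\{\frac{49t^2}{36(2t+2-\eta)}-\frac{t-1}{3}\Big\}.$$

For fixed $\eta$ the function $G$ is convex, so it suffices to bound $G(1)$ and $G(t_\eta)$. Taking $s=2$ in (1) and using $\cosh2+1<34/7$, we obtain

$$\nu\ge\frac{2\beta^2+\frac23\beta^4}{\cosh2+1}\ge\frac7{17}\,\eta\Big(1+\frac\eta3\Big). \tag{8}$$

Hence $G(1)\le49\eta/108\le5\nu/3\le\psi(\nu)$.

At $t_\eta$ the vertex is $1/(t_\eta+1)$, so $G(t_\eta)=\psi(\eta\tau(t_\eta))$. Since $\tau(t_\eta)\le1/2$, equality in (7) gives $t_\eta\le(12+3\eta)/5$. Therefore

$$\tau(t_\eta)\le\frac{7+3\eta}{17+3\eta}\le\frac7{17}\Big(1+\frac\eta3\Big).$$

By (8), $\eta\tau(t_\eta)\le\nu$, and so $G(t_\eta)\le\psi(\nu)$. ∎

**Proof of Theorem 1.** The matrix $K-(1-\alpha)I$ is nonnegative definite, so $K_{bb}\ge1-\alpha$. Thus $|||J|||_\infty=2\max_b(1-K_{bb})\le2\alpha$. By self-adjointness the same holds for $q=1$.

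Now let $1<q<\infty$, and allow complex vectors. The numbers $A_{bc}=w_bK_{bc}$ are symmetric and nonnegative, and $w_b(Jf)_b=\sum_cA_{bc}(f_b-f_c)$. Therefore

$$\sum_bw_b(Jf)_bf_b^\#=\frac12\sum_{b,c}A_{bc}(f_b-f_c)(f_b^\#-f_c^\#),$$

$$\frac12\sum_{b,c}A_{bc}|\tilde f_b-\tilde f_c|^2=\langle J\tilde f,\tilde f\rangle\le\alpha\|\tilde f\|_2^2=\alpha\|f\|_q^q .$$

Apply Lemma 1 to each pair $(b,c)$. Since $\mathcal D$ is convex and contains zero,

$$\sum_bw_b(Jf)_bf_b^\#\in\alpha\|f\|_q^q\,\mathcal D. \tag{9}$$

For $z\in\mathbb C$ put $f(t)=e^{tzJ}f$. By (9),

$$\frac{d}{dt}\|f(t)\|_q^q=q\operatorname{Re}\Big\{z\sum_bw_b(Jf(t))_bf_b(t)^\#\Big\}\le q\alpha\Big\{\kappa_q|z|-\frac{|z|-\operatorname{Re}z}{6}\Big\}\|f(t)\|_q^q .$$

Integrating over $0\le t\le1$ gives

$$|||e^{zJ}|||_q\le\exp\big(\alpha\{\kappa_q|z|-(|z|-\operatorname{Re}z)/6\}\big).$$

We pass from exponentials to powers by Cauchy's formula, as is usual in the theory of numerical ranges (Bonsall and Duncan (1971)). For $k\ge1$, integrate $k!\,z^{-k-1}e^{zJ}/(2\pi\mathrm i)$ around the circle $|z|=k/(\kappa_q\alpha)$. This yields

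$$|||J^k|||_q\le(\kappa_q\alpha)^k\,\frac{k!\,e^k}{k^k}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(-\frac{k(1-\cos\phi)}{6\kappa_q}\Big)d\phi .$$

Here $k!\,e^k/k^k\le e\sqrt k$. Since $\kappa_q\le2$ and $1-\cos\phi\ge2\phi^2/\pi^2$, the normalized integral is at most $\sqrt{3\pi/(2k)}$. The product of these bounds is $e\sqrt{3\pi/2}<6$, which proves part 1.

For part 2 take $\|f\|=\sup_{k\ge0}(\kappa_q\alpha)^{-k}\|J^kf\|_q$. Then $\|f\|_q\le\|f\|\le6\|f\|_q$ and $|||J|||\le\kappa_q\alpha$. ∎

## 3. Examples

Both examples have noise-free data and satisfy $J\mathcal H=\mathcal H$, so that (5) applies.

### 3.1. A two-tap blur

Fix $s>0$, $0<\alpha<1$ and $n\ge2$. Put $R=e^{2s}$ and $a=e^s/(1+e^s)$. Arrange the pixels in levels $j=0,\ldots,n$. Level $j$ contains $\lfloor R^j\rfloor$ pixels, each of intensity $R^j/\lfloor R^j\rfloor\in[1,2)$.

Every pixel has a private detector, and there are shared detectors numbered $0,\ldots,n+1$. An emission from a pixel in level $j$ is recorded

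- by the private detector of that pixel with probability $1-\alpha$;
- by shared detector $j$ with probability $\alpha(1-a)$;
- by shared detector $j+1$ with probability $\alpha a$.

Let the data equal their expected values. The problem is balanced, and the private detectors give it full column rank.

We have $J=\alpha(I-K_0)$, where $K_0$ is the matrix (3) formed from the shared detectors alone. Thus $\rho(J)\le\alpha$. The shared detectors connect all the pixels, so the kernel of $J$ consists of the constants. It follows that $J\mathcal H=\mathcal H$.

For $0\le j<n$, a fraction $a$ of the counts in shared detector $j+1$ comes from level $j+1$. Hence $J$ preserves the vectors that are constant on levels, and acts on them by

$$(Jf)_j=\alpha\big\{a^2(f_j-f_{j+1})+(1-a)^2(f_j-f_{j-1})\big\}. \tag{10}$$

The first term is omitted at $j=n$ and the second at $j=0$. Level $j$ has total weight proportional to $R^j$.

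Take $f_j=(-1)^jR^{-j/q}$, with $1/\infty=0$. Every level contributes equally to $\|f\|_q$. Since

$$a^2=\frac{e^s}{2\cosh s+2},\qquad(1-a)^2=\frac{e^{-s}}{2\cosh s+2},$$

equation (10) gives $(Jf)_j=\alpha\kappa_q(s)f_j$ for $0<j<n$. By induction,

$$(J^if)_j=(\alpha\kappa_q(s))^if_j\qquad\text{for } i\le j\le n-i. \tag{11}$$

Omitting a term at the ends only lowers the absolute values of the coefficients in (10). So $|(J^if)_j|\le(\alpha\kappa_q(s))^i|f_j|$ at every level. For $2i\le n$ we conclude that

$$\Big(1-\frac{2i}{n+1}\Big)^{1/q}\le\frac{\|J^if\|_q}{(\alpha\kappa_q(s))^i\|f\|_q}\le1. \tag{12}$$

**Theorem 2.** *Let $1\le q\le\infty$, $0<\alpha<1$ and $0<\lambda<\kappa_q\alpha$.*

1. *For each $k\ge1$ there is a balanced problem with $\rho(J)\le\alpha$ and the following property. For every $M\ge0$ there are initial points, arbitrarily close to $\theta^*$, for which*
$$\|x^{i+1}\|_q>\lambda\|x^i\|_q,\qquad i=M,\ldots,M+k-1.$$
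2. *The supremum of $|||J^k|||_q$ over problems with $\rho(J)\le\alpha$ lies between $(\kappa_q\alpha)^k$ and $6(\kappa_q\alpha)^k$.*
3. *For each $D\ge1$ there is a balanced problem with $\rho(J)\le\alpha$ for which no norm satisfying $\|f\|_q\le\|f\|\le D\|f\|_q$ is monotone with a factor at most $\lambda$.*

When $\kappa_q\alpha>1$ we may take $\lambda>1$. The error then grows geometrically for as many iterations as we please. This can happen arbitrarily late and arbitrarily near the limit, although the Hero–Fessler norm decreases throughout. By part 3, no bounded change of the $\ell_q$ norm restores monotonicity for all problems. For the maximum norm and the $\ell_1$ norm, this happens as soon as $\alpha>1/2$.

**Proof of Theorem 2.** Choose $s$ with $\alpha\kappa_q(s)>\lambda$, and let $g=Jf\in\mathcal H$. For $n$ large, (12) gives

$$\|J^{i+1}g\|_q>\lambda\|J^ig\|_q,\qquad i=0,\ldots,k-1. \tag{13}$$

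Given $M$, choose $g_0\in\mathcal H$ with $J^Mg_0=g$, and start from $x^0=\epsilon g_0$. Then $x^{M+i}=\epsilon J^ig+O(\epsilon^2)$, and part 1 holds for all small $\epsilon>0$.

By (13), $|||J^k|||_q>\lambda^k$. Letting $\lambda\uparrow\kappa_q\alpha$ and using Theorem 1 proves part 2.

For part 3, apply (13) with a number $\lambda'\in(\lambda,\kappa_q\alpha)$ in place of $\lambda$, and with $k$ so large that $(\lambda'/\lambda)^k>D$. A norm of the excluded kind would give $\|J^kg\|_q\le D\lambda^k\|g\|_q$ by (5), a contradiction. ∎

Polynomial acceleration does not move the threshold. Over-relaxation and momentum replace $J^k$, to first order, by $Q(J)$, where $Q$ is a polynomial of degree at most $k$ with $Q(1)=1$. If $\kappa_q\alpha>1$, continuity allows us to choose $s$ with $\alpha\kappa_q(s)=1$. By (11), $Q(J)f$ then agrees with $f$ on levels $k,\ldots,n-k$, whatever the coefficients of $Q$. For $n\ge2k$ this gives

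$$\|Q(J)f\|_q\ge\big(1-2k/(n+1)\big)^{1/q}\|f\|_q ,$$

and the factor on the right tends to one as $n\to\infty$. The device is that of the tridiagonal lower bounds for first-order methods (Nesterov (2004)).

The example needs more pixels as $k$ increases, so it is natural to ask how much growth an image of given size permits. Let $\Gamma_q(\alpha,p)$ be the supremum of $|||J^k|||_q$ over all $k\ge0$ and all balanced problems with $\rho(J)\le\alpha$ and at most $p$ pixels. By Theorem 1, $\Gamma_q(\alpha,p)\le6$ when $\kappa_q\alpha\le1$.

**Theorem 3.** *Let $1\le q\le\infty$, $\alpha<1$ and $\kappa_q\alpha>1$. Let $r\in(2,\infty)$ be the solution of $\kappa_r\alpha=1$, and put*

$$\omega=\Big|\frac12-\frac1q\Big|-\Big(\frac12-\frac1r\Big)>0 .$$

*There is a constant $c_0=c_0(q,\alpha)>0$ such that, for all $p\ge2$,*

$$\frac{c_0\,p^{\omega}}{\sqrt{\ln p}}\le\Gamma_q(\alpha,p)\le9\,p^{\omega}.$$

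For the maximum norm, the amplification is thus bounded when $\alpha\le1/2$ and is $p^{1/4+o(1)}$ when $\alpha=8/9$. The exponent tends to $1/2$ as $\alpha\to1$.

**Proof of Theorem 3.** Since $J$ is self-adjoint, $|||J^k|||_q$ is unchanged when $q$ is replaced by its conjugate exponent. So assume that $q>2$. Then $q>r$ and $\omega=1/r-1/q<1/2$.

In a balanced problem $\min_bw_b\ge1/(2p)$, and hence $\|f\|_r\le\|f\|_q\le(2p)^\omega\|f\|_r$. Theorem 1 with exponent $r$ now gives $|||J^k|||_q\le6(2p)^\omega\le9p^\omega$.

For the lower bound use the blur with $s$ chosen so that $\kappa_r(s)=\kappa_r$. The numbers

$$u_+=\alpha a^2R^{-1/r},\qquad u_-=\alpha(1-a)^2R^{1/r},\qquad u_0=\alpha\{a^2+(1-a)^2\}$$

sum to $\alpha\kappa_r=1$, and $u_+/u_-=R^{1-2/r}>1$. Consider the random walk on the integers that starts at $1$ and makes steps $+1,-1,0$ with these probabilities. It never visits $0$ with probability $1-u_-/u_+>0$.

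The time at which the walk first reaches $n$ is a sum of $n-1$ independent, identically distributed variables of finite variance. By Chebyshev's inequality, this time lies in an interval of length $O(\sqrt n)$ with probability at least $1-(1-u_-/u_+)/2$. Consequently there is a $k$ for which the event

$$\mathcal E=\{\text{the walk first reaches } n \text{ at time } k,\text{ without having visited } 0\}$$

has probability at least $c_1/\sqrt n$. Here $c_1>0$ does not depend on $n$.

Regard (10) as a matrix indexed by levels. Its $(j,j')$ entry is zero or has sign $(-1)^{j+j'}$, so no cancellation occurs in its powers. A path in $\mathcal E$ uses only the rows $1,\ldots,n-1$. The product of the absolute entries along such a path is its probability multiplied by $R^{(n-1)/r}$. Thus

$$|(J^k)_{1n}|\ge c_1R^{(n-1)/r}/\sqrt n .$$

Apply $J^k$ to the indicator of level $n$, and keep only level $1$ of the result. The weights of these two levels are in the ratio $R^{n-1}$, so

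$$|||J^k|||_q\ge c_1R^{(n-1)\omega}/\sqrt n .$$

The example has at most $R^{n+1}/(R-1)$ pixels. For large $p$, take the largest $n$ for which this number is at most $p$, and the lower bound follows. The remaining values of $p$ are covered by decreasing $c_0$, since $k=0$ gives $\Gamma_q\ge1$. ∎

### 3.2. An almost uninformative scanner

We now fix the weights $w$ and allow any norm $\|\cdot\|$ on $\mathbb R^p$, with no restriction on the root convergence factor. Among the vectors of $\mathcal H$ with $\|\cdot\|_2=1$, let $u$ minimize and $v$ maximize $\|\cdot\|$. Choose their signs so that $\langle u,v\rangle\ge0$. The *distortion* of the norm is $D=\|v\|/\|u\|$. Thus $D=1$ exactly when the norm is a multiple of $\|\cdot\|_2$ on $\mathcal H$.

Let $E$ be the orthogonal projection onto the constants, and $\Pi$ the orthogonal projection onto a line in $\mathcal H$. Define

$$T=E+\epsilon(I-E-\Pi)+\epsilon^2\Pi .$$

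Since $E_{bd}=w_d>0$, the matrix $T$ is stochastic and invertible for small $\epsilon>0$. The distribution $\pi_{bd}=w_bT_{bd}$ is symmetric, so it defines a problem with weights $w$ and $K=T^2$. For $k\ge1$,

$$J^k=(1-\epsilon^2)^k(I-E-\Pi)+(1-\epsilon^4)^k\Pi .$$

In particular $J\mathcal H=\mathcal H$. Taking $k=\lfloor\epsilon^{-3}\rfloor$, we find that

$$J^k\to\Pi\qquad\text{as }\epsilon\to0. \tag{14}$$

First let $\Pi$ project onto the line through $u+v$, so that $\Pi u=(u+v)/2$. Let $\ell$ be a linear functional on $\mathcal H$ with $\ell(v)=\|v\|$ and $\ell(f)\le\|f\|$. Since $\|f\|\le\|v\|\,\|f\|_2$, equality in the Cauchy–Schwarz inequality forces $\ell(f)=\|v\|\langle f,v\rangle$. Hence

$$\|\Pi u\|\ge\tfrac12\ell(u+v)\ge\tfrac12\|v\|=\tfrac12D\|u\|.$$

By (14), EM can amplify an error in $\mathcal H$ by a factor approaching at least $D/2$. In any problem with weights $w$, the bound $|||J|||_2<1$ shows that $\|J^kf\|\le D\|f\|$ on $\mathcal H$.

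Next suppose that the norm is monotone for every problem with weights $w$. By (5) and (14), $\|\Pi f\|\le\|f\|$ for every $f\in\mathcal H$ and every line in $\mathcal H$. (Characterizing Euclidean norms through contractive projections goes back to Kakutani (1939); here the argument is elementary.) Let $\phi$ be the angle between $u$ and $v$. Project $u$ successively onto $N$ equally spaced lines, the last of which passes through $v$. This gives

$$\cos^N(\phi/N)\,\|v\|\le\|u\|.$$

Letting $N\to\infty$ shows that $D=1$.

Conversely, suppose that $D=1$. For $i\ge1$, recursion (2) gives $\sum_bw_be^{x_b^i}=1$. So $x^i$ lies within $O(\|x^i\|_2^2)$ of $\mathcal H$, and $\|x^i\|=\|u\|\,\|x^i\|_2\,(1+O(\|x^i\|_2))$. Since $\|\cdot\|_2$ is monotone, so is $\|\cdot\|$, with $M=1$. We have proved the following.

**Theorem 4.** *Fix positive weights $w$ and a norm on $\mathbb R^p$ with distortion $D$.*

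1. *The supremum of $\|J^kf\|/\|f\|$, over nonzero $f\in\mathcal H$, all $k\ge1$ and all problems with weights $w$, lies between $D/2$ and $D$.*
2. *The norm is monotone for every problem with weights $w$ if and only if its restriction to $\mathcal H$ is a multiple of the Hero–Fessler norm.*

## 4. Concluding Comments

Hero and Fessler suggested checking an implementation of EM by testing whether the final iterations reduce the error in norm. By Theorem 4, suppose that such a test uses a norm determined by the expected pixel counts, and must be valid for all scanners and all nearby initial points. Then it has to use their norm on $\mathcal H$. In any other norm a correct program can fail the test. Theorems 1–3 measure how badly it can fail in $\ell_q$.

Our results are local. The neighborhood of $\theta^*$ on which (4) is accurate depends on the problem, and limits with zero pixels are excluded. The lower bounds range over general nonnegative system matrices, and a particular line-integral geometry may behave better. Two quantitative gaps remain. One is the factor $\sqrt{\ln p}$ in Theorem 3. The other is the best constant in Theorem 1, which cannot be one. Indeed, two pixels with private detectors and one common detector give $J=\alpha(I-E)$. For suitable weights, $|||J|||_4=C_4\alpha>9\alpha/8$ (Shargorodsky and Sharia (2020, Section 1)).
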